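# The Price of Independent Training in Collaborative Classification over Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that observe dependent views of one object can communicate while they train, after a testing example arrives, or at both times. We determine how many bits each phase requires for the collective prediction to come within $\varepsilon$ of the Bayes error. The $K$ views are Gaussian, with dimensions $d_1,\dots,d_K$ summing to $D$, known marginals, and an unknown well-conditioned joint covariance. Protocols are arbitrary and may use any number of aligned training examples. On every strongly connected graph, the agents need either order $KD/\varepsilon$ bits during training or order $KD/\sqrt\varepsilon$ bits per prediction on average. Either budget suffices, up to a factor logarithmic in the diameter. On a broadcast channel the two phases complement each other: up to constant factors and the cost of adding $K$ scores, the target is attainable if and only if the agents can be split into sets $\mathcal J$ and $\mathcal T$ such that training has $K\sum_{k\in\mathcal J}d_k/\varepsilon$ bits and prediction has $(\sum_{k\in\mathcal T}\sqrt{d_k})^2/\sqrt\varepsilon$ bits. Test-time collaboration can therefore replace joint training entirely, and these results give the cost of doing so.

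## I. Introduction

In many multi-agent systems, a common label must be inferred from views held by different agents. An agent can learn on its own how its view relates to the label. It cannot learn on its own how its view relates to the other views, although the optimal decision depends on this relation. A view that is useless alone may, for example, reveal the noise in another view.

Two approaches place the communication at different times. In *joint training*, the agents exchange messages while fitting their models, and prediction only adds their scores [2], [3]. In *test-time collaboration*, studied by Hu, Kayaalp, and Sayed [1], the models are trained independently and communication begins when the testing example arrives. That work bounds the error of iterative score averaging with finitely many rounds and bits. Its CIFAR-10 experiment shows a remaining gap to joint training, and it tabulates the training and inference traffic of the two approaches. It does not determine whether a better test-time protocol could close the gap, or at what cost.

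### A. Our work

We optimize over all protocols, with a separate bit budget for each phase, and ask three questions.

(i) *Can test-time collaboration replace joint training?* One prediction is a single bit, so it might be far cheaper to obtain than a $D$-dimensional model.

(ii) *Do the two kinds of communication complement each other?* Two budgets that are separately insufficient might suffice together.

(iii) *How does heterogeneity decide when to communicate?* Agents with large and small views might call for different treatment.

For Gaussian views with unknown dependence, our contributions are as follows.

(i) We construct protocols that approach the Bayes error with no communication during training, and we prove matching lower bounds. With $K$ views of dimension $d$, one prediction costs order $K^2d/\sqrt\varepsilon$ bits, against $K^2d/\varepsilon$ for joint training. At constant accuracy, a single prediction is thus as expensive as training the whole model.

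(ii) We characterize the achievable pairs of budgets. On a graph, one of the two budgets must essentially suffice alone. On a broadcast channel, a combination can succeed when each budget alone falls short by a power of $K$.

(iii) We show that the optimal broadcast design has a threshold form. The weights of low-dimensional agents are learned in advance, and the views of high-dimensional agents are resolved at test time.

### B. Related Literature

*1) Collaboration among trained models:* The guarantees in [1], [4] concern specified aggregation rules. Predd, Kulkarni, and Poor [5] study consistency when agents hold different examples and answer a common query with few bits. Collina et al. [6] give agreement protocols for parties with different features, who also interact while learning. These works do not give a converse relating the budgets of the two phases.

*2) Estimation from distributed features:* The closest technical work is that of Hadar, Liu, Polyanskiy, and Shayevitz [7], who determine the interactive cost of estimating one correlation between two parties. Sahasranand and Tyagi [8] study correlation testing between a vector and a scalar. Rahmani, Yassaee, and Aref [9] obtain nearly tight bounds for covariance estimation, including interactive two-party protocols. Lower bounds on the bits exchanged between feature holders and a server appear in [10], and lower bounds on optimization rounds in [11]. For partitioned samples, see [12], [13].

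These problems have a single communication phase. Our training-only threshold is in the spirit of this literature. To our knowledge, the per-prediction thresholds and the two-budget regions are new. From [7, Sec. 8] we borrow the use of common Gaussian noise to move a local problem to independence. Lemma 1 extends their type of Fisher information bound to $K$ agents and two phases, with a different proof.

*3) Query-dependent and sequential methods:* Postponing learning until the query is known is the idea of local learning [14]. The savings from testing a sign sequentially are classical [15], and [1] examines adaptive stopping experimentally. Our protocols combine these ideas with Richardson iteration and stochastic rounding [16].

**Notation:** Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. For $\mathcal U\subseteq\mathcal K$, define
$$D_{\mathcal U}\triangleq\sum_{k\in\mathcal U}d_k,\qquad S_{\mathcal U}\triangleq\sum_{k\in\mathcal U}\sqrt{d_k},\qquad D\triangleq D_{\mathcal K},\qquad S\triangleq S_{\mathcal K}.$$
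Subscripts $k$ and $\mathcal U$ select blocks of vectors and matrices. The norm $\|\cdot\|$ is Euclidean, and $\|Z\|_{L^p}\triangleq(\mathbb E\|Z\|^p)^{1/p}$. Entropy $\mathsf H$ and mutual information $I$ are in nats. The positive constants $c,C,\varepsilon_0$ depend only on the parameters $s,\kappa$ below, and $c,C$ may change from line to line.

## II. Problem Formulation

The label $\gamma$ is uniform on $\{+1,-1\}$. Agent $k$ observes the block $h_k\in\mathbb R^{d_k}$ of a vector $h\in\mathbb R^D$. Fix $s>0$ and $\kappa>1$.

**Assumption 1 (Gaussian views).** We have $h=\gamma\mu+x$, where $x\sim\mathcal N(0,\Sigma)$ is independent of $\gamma$, and
$$\|\mu\|=s,\qquad \Sigma_{kk}=I\ \text{ for all }k,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I.\tag{1}$$

**Assumption 2 (Perfect local models).** The vector $\mu$ is known. The off-diagonal blocks of $\Sigma$ are unknown.

Assumption 2 grants everything that independent training could deliver, including the exact local logits $2\mu_k^\top h_k$. The dependence is of the kind allowed in [1], since well-conditioned Gaussian laws satisfy approximate tensorization of entropy [17]. We do not use that fact. The Bayes classifier is $\operatorname{sgn}(w^\top h)$, where $w\triangleq\Sigma^{-1}\mu$.

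### A. The Training Phase

There are $N$ independent labeled examples, and agent $k$ stores $\{(h_{k,n},\gamma_n)\}_{n=1}^N$. It can therefore compute $x_{k,n}=h_{k,n}-\gamma_n\mu_k$. All randomization comes from a shared random string $\omega$.

Bits are sent one at a time. The string $\omega$ and the earlier bits determine the next transmission or the end of the phase. Each bit is a function of $\omega$, the sender's data, and the sender's *history*. We consider two media.

- **Graph.** Each bit crosses one link of a strongly connected directed graph. An agent's history is the ordered list of bits it has sent and received in each phase. Thus timing and silence carry no free information. We write $\ell_G\triangleq\log_2(1+\mathrm{diam})$, where $\mathrm{diam}$ is the diameter.
- **Broadcast.** Each bit is heard by all agents and counted once. The history is the entire transcript.

The training transcript is $\Pi_{\rm tr}$. Independent training means that it is empty.

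### B. The Prediction Phase

A fresh example $(h^*,\gamma^*)$ is drawn, and agent $k$ receives $h_k^*$. The agents keep their data and histories and continue under the same rules, now also using their testing views. The last bit of the resulting transcript $\Pi_{\rm te}$ is the prediction $\widehat\gamma$.

A pair $(B_{\rm tr},B_{\rm te})$ is **$\varepsilon$-achievable** if there are a finite $N$ and a protocol such that, for every $(\mu,\Sigma)$ satisfying (1),
$$\mathbb E|\Pi_{\rm tr}|\le B_{\rm tr},\qquad \mathbb E|\Pi_{\rm te}|\le B_{\rm te},\qquad \mathbb P(\widehat\gamma\ne\gamma^*)-\mathbb P\big(\operatorname{sgn}(w^\top h^*)\ne\gamma^*\big)\le\varepsilon.$$
Local models, computation, and the number of rounds are unrestricted. The definition includes the quantized averaging recursion of [1] and quantized joint training.

## III. Performance Guarantees

We first treat graphs, then broadcast, and finally a sequence of predictions. Throughout, $0<\varepsilon\le\varepsilon_0$, while $K$ and $d_1,\dots,d_K$ are arbitrary.

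### A. Communication over a Graph

**Theorem 1 (Tradeoff on a graph).** *Under Assumptions 1 and 2, the following hold on every strongly connected graph.*

*(a) If $(B_{\rm tr},B_{\rm te})$ is $\varepsilon$-achievable, then*
$$B_{\rm tr}\ge c\,\frac{KD}{\varepsilon}\qquad\text{or}\qquad B_{\rm te}\ge c\,\frac{KD}{\sqrt\varepsilon}.\tag{2}$$

*(b) Both of the following pairs are $\varepsilon$-achievable with $N\le CD/\varepsilon$:*
$$\Big(C\ell_G\frac{KD}{\varepsilon},\ C\ell_GK\log\frac1\varepsilon\Big),\qquad\Big(0,\ C\ell_G\frac{KD}{\sqrt\varepsilon}\Big).$$

*Proof.* See Appendices B and D. ∎

We discuss two implications.

*1) The price of independent training:* With $B_{\rm tr}=0$ and fewer than $cKD$ bits per prediction, every protocol has excess error above $\varepsilon_0$ on some instance, however large $N$ is. No choice of local architecture, calibration, or combination policy avoids this. The proof remains valid if all of $h^*$ is disclosed to every agent free of charge. The cost therefore comes from extracting the dependence from the stored training data.

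*2) Role of adaptive stopping:* Suppose the budget must hold for every testing example, that is, $\mathbb E[|\Pi_{\rm te}|\mid h^*]\le B_{\rm te}$. This is the case for a fixed number of rounds at fixed precision. Appendix B shows that $\sqrt\varepsilon$ is then replaced by $\varepsilon$ in (2), and also in (3) below. On a graph, up to the factor $\ell_G$, the whole advantage of waiting for the testing example comes from stopping early on easy examples.

### B. Broadcast Communication

**Theorem 2 (Tradeoff under broadcast).** *Under Assumptions 1 and 2, the following hold on a broadcast channel.*

*(a) If $(B_{\rm tr},B_{\rm te})$ is $\varepsilon$-achievable, there is a partition $\mathcal K=\mathcal J\cup\mathcal T$, with either part possibly empty, such that*
$$B_{\rm tr}\ge c\,\frac{KD_{\mathcal J}}{\varepsilon}\qquad\text{and}\qquad B_{\rm te}\ge c\,\frac{S_{\mathcal T}^2}{\sqrt\varepsilon}.\tag{3}$$
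*The set $\mathcal T$ can be taken to consist of the agents whose dimension exceeds some threshold.*

*(b) For every partition $\mathcal K=\mathcal J\cup\mathcal T$, the following pair is $\varepsilon$-achievable:*
$$\Big(C\,\frac{KD_{\mathcal J}}{\varepsilon},\ \ C\,\frac{S_{\mathcal T}^2}{\sqrt\varepsilon}+CK\log\frac1\varepsilon\Big).$$

*Proof.* See Appendices B and D. ∎

The term $K\log(1/\varepsilon)$ pays for adding $K$ quantized scores. Once the test budget covers it, the region is determined up to constant factors.

*1) Structure of the optimal protocol:* The equation $\Sigma w=\mu$ gives
$$w^\top h^*=\mu_{\mathcal T}^\top z^\star+w_{\mathcal J}^\top\big(h^*_{\mathcal J}-\Sigma_{\mathcal{JT}}z^\star\big),\qquad z^\star\triangleq\Sigma_{\mathcal{TT}}^{-1}h^*_{\mathcal T}.\tag{4}$$
Training estimates only $w_{\mathcal J}$ accurately. At test time, the agents in $\mathcal T$ solve for $z^\star$, with agent $k$ using a share of the bits proportional to $\sqrt{d_k}$. The weights $w_{\mathcal T}$ need never be learned.

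*2) Role of heterogeneity:* For equal dimensions, one part contains at least $K/2$ agents, so (3) implies (2). Broadcast then saves at most the factor $\ell_G$. Now take one view of dimension $d$ and $K-1$ scalar views.

- If $d=K^2$, pure joint training costs order $K^3/\varepsilon$, while a prediction without any joint training costs order $K^2/\sqrt\varepsilon$.
- If $d\asymp K^{3/2}$, the pure strategies cost order $K^{5/2}/\varepsilon$ and $K^2/\sqrt\varepsilon$. Yet a pair of order $(K^2/\varepsilon,\,K^{3/2}/\sqrt\varepsilon)$ is achievable, although each entry alone is short by a factor $\sqrt K$.

### C. Repeated Predictions

Suppose that, after an optional training phase, the agents classify $M$ independent examples in succession and may reuse everything they have heard.

**Corollary 1 (Total cost of $M$ predictions).** *On a broadcast channel, let $B_M$ be the infimum of the worst-case expected total number of bits over protocols whose average excess error is at most $\varepsilon$ on every instance. Then*
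$$c\,\Theta_M\le B_M\le C\,\Theta_M+CMK\log\frac1\varepsilon,\qquad \Theta_M\triangleq\min_{\mathcal K=\mathcal J\cup\mathcal T}\Big\{\frac{KD_{\mathcal J}}{\varepsilon}+\frac{MS_{\mathcal T}^2}{\sqrt\varepsilon}\Big\}.$$

*Proof.* The upper bound follows from Theorem 2(b). For the lower bound, take a protocol of total cost $B$ and draw $m$ uniformly from $\{1,\dots,M\}$ using $\omega$. During training, simulate its first $m-1$ predictions on additional stored examples. Use its $m$-th prediction on $h^*$. This makes $(B,B/M)$ $\varepsilon$-achievable, and (3) gives $2B\ge c\,\Theta_M$. ∎

## IV. Concluding Remarks

We characterized how communication can be divided between training and prediction when the views have unknown Gaussian dependence. Independent training need not cost accuracy, but it has a definite cost in bits, and on a broadcast channel heterogeneity decides how the two phases should be combined. The converses also apply to every family of distributions containing (1). The matching protocols are proved only for Gaussian views with known marginals, and we have not tracked the dependence on $s$ and $\kappa$. It remains open whether the factor $\ell_G$ and the additive term $K\log(1/\varepsilon)$ are necessary.

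## Appendix A. Sensitivity of a Prediction

This appendix introduces the hard instances and bounds how quickly a prediction can react to a change in the dependence.

### 1. The Hard Instances

Let $\mathcal B$ consist of $\lfloor K/2\rfloor$ agents with the largest dimensions, and let $\mathcal A$ be its complement. Let $u\in\mathbb R^D$ be the unit vector with entry $|\mathcal A|^{-1/2}$ in the first coordinate of each agent in $\mathcal A$, and zeros elsewhere. For $v$ supported on $\mathcal B$, set
$$\mu=su,\qquad \Sigma_v=I+uv^\top+vu^\top,\qquad \|v\|\le\rho\triangleq\min\{1/2,\ 1-1/\kappa\}.$$
The eigenvalues of $\Sigma_v$ lie in $[1-\rho,1+\rho]$, so (1) holds.

Fix a protocol with budgets $(B_{\rm tr},B_{\rm te})$. Under $\Sigma_v$ and given $h^*=h$, let $p_v(h)$ be the probability of predicting $+1$, and let $T_v(h)$ be the expected length of $\Pi_{\rm te}$. The function $p_v(h)$ is smooth in $v$, being a Gaussian expectation of a bounded function of the training data. We write $\partial_\Delta$ for its derivative in $v$ along $\Delta$.

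**Lemma 1 (Two-phase information inequality).** *Let $\|v\|\le\rho$, and let $\Delta$ be supported on $\mathcal B$ with $\Delta_k\neq0$ for $k\in\mathcal B$. On a graph,*
$$(\partial_\Delta p_v(h))^2\le\|\Delta\|^2\Big(4+24\,\frac{B_{\rm tr}+T_v(h)}{K}\Big).\tag{A.1}$$
*On a broadcast channel,*
$$(\partial_\Delta p_v(h))^2\le2\sum_{k\in\mathcal B}\|\Delta_k\|^2\,i_{v,k}\Big(\frac{\Delta_k}{\|\Delta_k\|}\Big)+\frac{4\|\Delta\|^2}{K}B_{\rm tr}+2\max_k\|\Delta_k\|^2\,T_v(h).\tag{A.2}$$
*Here the functions $i_{v,k}\ge0$ do not depend on $h$ or $\Delta$, and their averages $\bar i_{v,k}$ over the unit spheres satisfy $\sum_kd_k\bar i_{v,k}\le B_{\rm tr}$.*

### 2. Proof of Lemma 1

We may assume $T_v(h)<\infty$. The vector $h$ is a fixed parameter throughout, so it may be known to all agents. We include the training labels in $\omega$.

*Two elementary facts.* Let $X,X'$ be standard Gaussian vectors in $\mathbb R^N$, and let $\mathcal G$ be a $\sigma$-field. Then
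$$\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X|\mathcal G)\operatorname{Cov}(X'|\mathcal G)\big)\ge N-2I(X;\mathcal G)-2I(X';\mathcal G).\tag{A.3}$$
Indeed, for positive definite $P,P'$, applying $y\ge1+\log y$ to the eigenvalues of $PP'$ gives $\operatorname{tr}(PP')\ge N+\log\det P+\log\det P'$. Since the Gaussian maximizes entropy at a given covariance, $\mathbb E\log\det\operatorname{Cov}(X|\mathcal G)\ge-2I(X;\mathcal G)$.

Second, if $X_1,X_2,\dots$ are independent given $\mathcal G$ and $\Pi$ is discrete, the chain rule gives
$$\sum_iI(X_i;\Pi|\mathcal G)\le\mathsf H(\Pi|\mathcal G).\tag{A.4}$$

*Reduction to independent data.* For small $t$, generate the training noise under $\Sigma_{v+t\Delta}$ as $x_n=W_n+y_n/\sqrt2$, with independent
$$W_n\sim\mathcal N\big(0,\Sigma_v-\tfrac12I\big),\qquad y_n\sim\mathcal N\big(0,\ I+2t(u\Delta^\top+\Delta u^\top)\big).$$
Define the $N$-vectors $\alpha=(u^\top y_n)_n$ and $\beta=(\Delta^\top y_n)_n$. The derivative of the log-likelihood at $t=0$ is $2\alpha^\top\beta$, which has mean zero. Hence $\partial_\Delta p_v(h)=\mathbb E[\widehat\gamma\,\alpha^\top\beta]$. From now on $t=0$.

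Let $\mathcal F_0=\sigma(W,\omega)$, and let $\mathcal F$ be generated by $\mathcal F_0$ and both transcripts. The prediction is $\mathcal F$-measurable, so
$$(\partial_\Delta p_v(h))^2\le\mathbb E\big[\mathbb E[\alpha^\top\beta|\mathcal F]^2\big]=N\|\Delta\|^2-\mathbb E\operatorname{Var}(\alpha^\top\beta|\mathcal F).$$

Let $Y_k$ be the $N\times d_k$ matrix formed by agent $k$'s blocks of the $y_n$. These matrices are standard Gaussian and independent of each other and of $\mathcal F_0$. Given $\mathcal F_0$, a transcript occurs exactly when each $Y_k$ belongs to a set determined by agent $k$'s history. Consequently, the $Y_k$ are independent given $(\mathcal F_0,\Pi_{\rm tr})$, and also given $\mathcal F$.

Write $\alpha=|\mathcal A|^{-1/2}\sum_{l\in\mathcal A}\alpha_l$, where $\alpha_l$ is the first column of $Y_l$, and let $P_l=\operatorname{Cov}(\alpha_l|\mathcal F)$. Conditioning further on $\beta$ can only reduce the expected variance. Therefore
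$$(\partial_\Delta p_v(h))^2\le\frac1{|\mathcal A|}\sum_{l\in\mathcal A}\Big(N\|\Delta\|^2-\mathbb E[\beta^\top P_l\beta]\Big).\tag{A.5}$$

*Graph.* Let $\Pi_l$ be agent $l$'s history and $\mathcal F_l=\sigma(\mathcal F_0,\Pi_l)$. The conditional law of $Y_l$ given $\mathcal F$ is $\mathcal F_l$-measurable, so $P_l=\operatorname{Cov}(\alpha_l|\mathcal F_l)$. Apply (A.3) and (A.4) to the independent vectors $\alpha_l$ and $\beta/\|\Delta\|$:
$$\mathbb E[\beta^\top P_l\beta]\ge\mathbb E\operatorname{tr}\big(P_l\operatorname{Cov}(\beta|\mathcal F_l)\big)\ge\|\Delta\|^2\big(N-2\mathsf H(\Pi_l)\big).$$
A history has a prefix-free encoding with three bits per entry (continuation flag, direction, and value) and one end flag per phase. Each transmitted bit enters two histories. Thus
$$\sum_{l\in\mathcal A}\mathsf H(\Pi_l)\le6\big(B_{\rm tr}+T_v(h)\big)+2|\mathcal A|.$$
Substituting into (A.5) and using $|\mathcal A|\ge K/2$ proves (A.1).

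*Broadcast.* Write $\beta=\sum_{k\in\mathcal B}\|\Delta_k\|\beta_k$ with $\beta_k=Y_k\Delta_k/\|\Delta_k\|$. Conditional independence gives
$$\mathbb E[\beta^\top P_l\beta]\ge\sum_{k\in\mathcal B}\|\Delta_k\|^2\,\mathbb E\operatorname{tr}\big(P_l\operatorname{Cov}(\beta_k|\mathcal F)\big).$$
By (A.3) and (A.5),
$$(\partial_\Delta p_v(h))^2\le2\sum_{k\in\mathcal B}\|\Delta_k\|^2I(\beta_k;\mathcal F)+\frac{2\|\Delta\|^2}{|\mathcal A|}\sum_{l\in\mathcal A}I(\alpha_l;\mathcal F).\tag{A.6}$$
Split each information term as $I(\,\cdot\,;\Pi_{\rm tr}|\mathcal F_0)+I(\,\cdot\,;\Pi_{\rm te}|\mathcal F_0,\Pi_{\rm tr})$. Given what precedes it, each phase has a prefix-free set of transcripts. Its conditional entropy is therefore at most its expected length.

By (A.4), the test-phase terms of all agents sum to at most $T_v(h)$. Their coefficients in (A.6) are at most $2\max_k\|\Delta_k\|^2$, because $|\mathcal B|\le|\mathcal A|$. Likewise, the training terms of the $\alpha_l$ sum to at most $B_{\rm tr}$. This gives (A.2) with
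$$i_{v,k}(e)\triangleq I(Y_ke;\Pi_{\rm tr}|\mathcal F_0).$$
For any orthonormal bases $(e_{k,j})_j$ of the local spaces, the vectors $Y_ke_{k,j}$ are independent. Hence $\sum_{k,j}i_{v,k}(e_{k,j})\le B_{\rm tr}$ by (A.4). Averaging over uniformly random bases gives $\sum_kd_k\bar i_{v,k}\le B_{\rm tr}$. ∎

## Appendix B. Converse Bounds

We first show that an accurate protocol must be sensitive to $v$ near the decision boundary. We then compare this requirement with Lemma 1.

### 1. Accuracy Forces Sensitivity

Use orthogonal coordinates $h=(t,b,r)$, where $t=u^\top h$, $b=h_{\mathcal B}$, and $r$ collects the rest. Under $\Sigma_v$, the pair $(b,r)$ has the standard Gaussian density $\phi$ and is independent of $\gamma$. Given $(b,r,\gamma)$, the residual $t-v^\top b$ is $\mathcal N(\gamma s,1-\|v\|^2)$. Its sign is the Bayes decision.

Let $f_v^\pm$ be the class-conditional densities. Whenever $|t-v^\top b|\le1$,
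$$\tfrac12(f_v^++f_v^-)\ge c\,\phi(b,r),\qquad\tfrac12|f_v^+-f_v^-|\ge c\,|t-v^\top b|\,\phi(b,r).\tag{B.1}$$
The excess error is the integral over $h$ of $\frac12|f_v^+-f_v^-|$ times the probability of disagreeing with the Bayes decision.

*The perturbation.* Fix weights $\lambda_k>0$ for $k\in\mathcal B$, and let $Z=\sum_{k\in\mathcal B}\lambda_k\sqrt{d_k}$. Set $\eta=C_1\sqrt\varepsilon$, with $C_1$ chosen below. Taking $\varepsilon_0$ small makes $\eta$ as small as needed.

The variable $Q(b)=\sum_k\lambda_k\|b_k\|$ satisfies $\mathbb EQ\ge\sqrt{2/\pi}\,Z$ and $\mathbb EQ^2\le Z^2$. By the Paley–Zygmund inequality, the set $E=\{b:Q(b)\ge Z/3\}$ has probability at least $1/7$. On $E$, define
$$\Delta_k(b)=\frac{3\eta\lambda_k}{Q(b)}\,\frac{b_k}{\|b_k\|},\qquad\text{so that}\qquad\Delta(b)^\top b=3\eta,\quad\|\Delta_k(b)\|\le\frac{9\eta\lambda_k}{Z}.\tag{B.2}$$

*The prior.* Give the blocks $v_k$ independent laws $\mathcal N(0,\sigma_k^2I)$ with $\sigma_k^2=\rho^2\lambda_k/(8Z\sqrt{d_k})$. Let $\varpi$ be this density multiplied by $\mathsf 1[\|v\|\le\rho]$. It is log-concave and has mass at most one.

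Since $\mathbb E\|v\|^2=\rho^2/8$, the truncation removes mass at most $1/8$. Moreover, $\sum_k\|\Delta_k(b)\|^2/\sigma_k^2\le648\eta^2/\rho^2$. For small $\eta$, Pinsker's inequality shows that shifting the Gaussian by $\Delta(b)$ changes it by at most $1/4$ in total variation. Therefore
$$\int\min\{\varpi(v),\varpi(v+\Delta(b))\}\,dv\ge\tfrac12\qquad(b\in E).$$

*Pairing opposite decisions.* Define measures $\nu$ and $\bar\nu$ on pairs $(v,h)$ by the densities
$$\begin{aligned}\nu&:\quad\min\{\varpi(v),\varpi(v+\Delta(b))\}\,\phi(b,r)\,\mathsf 1[b\in E,\ \eta\le t-v^\top b\le2\eta],\\ \bar\nu&:\quad\varpi(v)\,\phi(b,r)\,\mathsf 1[b\in E,\ |t-v^\top b|\le2\eta].\end{aligned}$$
The total mass of $\nu$ satisfies $|\nu|\ge\eta/14$. For $\vartheta\in[0,1]$, the map $(v,h)\mapsto(v+\vartheta\Delta(b),h)$ preserves Lebesgue measure. By log-concavity and (B.2), it sends $\nu$ to a measure bounded by $\bar\nu$.

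On the support of $\nu$, the residual lies in $[\eta,2\eta]$ under $v$ and in $[-2\eta,-\eta]$ under $v+\Delta(b)$. Since the excess error is at most $\varepsilon$ for every parameter, (B.1) gives
$$\int(1-p_v(h))\,d\nu+\int p_{v+\Delta(b)}(h)\,d\nu\le\frac{C\varepsilon}{\eta}.$$
Choose $C_1$ so that the right side is at most $\eta/28\le|\nu|/2$. Then, by Cauchy–Schwarz,
$$\frac{|\nu|}2\le\int\big(p_v-p_{v+\Delta}\big)\,d\nu\le\int_0^1\!\!\int|\partial_\Delta p_{v+\vartheta\Delta}|\,d\nu\,d\vartheta\le\Big(|\nu|\int(\partial_\Delta p_v)^2\,d\bar\nu\Big)^{1/2}.$$
We conclude that
$$\int\big(\partial_{\Delta(b)}p_v(h)\big)^2\,d\bar\nu\ge\frac{\eta}{56}.\tag{B.3}$$

*The two budgets.* A term that does not depend on $t$ gains a factor $4\eta$ when integrated against $\bar\nu$. In particular, $|\bar\nu|\le4\eta$. Since $b_k/\|b_k\|$ is uniform on the sphere under $\phi$, we also have
$$\int\sum_{k\in\mathcal B}\lambda_k^2\,i_{v,k}\Big(\frac{b_k}{\|b_k\|}\Big)d\bar\nu\le4\eta B_{\rm tr}\max_k\frac{\lambda_k^2}{d_k}.\tag{B.4}$$
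Test-time traffic may concentrate near the boundary and need not gain this factor. The first bound in (B.1) gives
$$\int T_v(h)\,d\bar\nu\le CB_{\rm te}.\tag{B.5}$$
If $T_v(h)\le B_{\rm te}$ for almost every $h$, the right side improves to $4\eta B_{\rm te}$. This replaces $\sqrt\varepsilon$ by $\varepsilon$ in all that follows, as claimed in Section III-A.

### 2. Proof of Theorem 1(a)

Take $\lambda_k=\sqrt{d_k}$. Then $Z=D_{\mathcal B}\ge D/3$ and $\|\Delta(b)\|^2\le C\eta^2/D$. Combining (A.1), (B.3), and (B.5), and dividing by $\eta$, gives
$$1\le\frac CD\Big(\varepsilon+\frac{\varepsilon B_{\rm tr}}K+\frac{\sqrt\varepsilon\,B_{\rm te}}K\Big).$$
For small $\varepsilon_0$, we have $C\varepsilon/D\le1/2$, and (2) follows. ∎

### 3. Proof of Theorem 2(a)

Combining (A.2) with (B.2)–(B.5) yields
$$Z^2\le C\varepsilon B_{\rm tr}\Big(\max_k\frac{\lambda_k^2}{d_k}+\frac1K\sum_k\lambda_k^2\Big)+C\sqrt\varepsilon\,B_{\rm te}\max_k\lambda_k^2.$$
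For $m\ge1$, take $\lambda_k=\min\{\sqrt{d_k},m\}$. Then $\lambda_k^2\le d_k$, $\sum_k\lambda_k^2\le Z$, and $Z\ge|\mathcal B|\ge K/3$. Hence
$$Z^2\le C\varepsilon B_{\rm tr}\frac ZK+C\sqrt\varepsilon\,B_{\rm te}\,m^2.$$
Let $Z(m)=\sum_{k\in\mathcal K}\min\{d_k,m\sqrt{d_k}\}$. By the choice of $\mathcal B$, we have $Z\ge Z(m)/3$. Thus every $m\in[1,\max_k\sqrt{d_k}]$ satisfies at least one of
$$B_{\rm tr}\ge c\,\frac{KZ(m)}\varepsilon,\qquad B_{\rm te}\ge c\,\frac{(Z(m)/m)^2}{\sqrt\varepsilon}.$$
The two conditions define closed sets covering an interval, so one of the following cases occurs.

- Both hold at some $m$. Take $\mathcal T=\{k:\sqrt{d_k}>m\}$, for which $Z(m)=D_{\mathcal J}+mS_{\mathcal T}$.
- The first holds throughout. At the right endpoint $Z(m)=D$, so take $\mathcal T=\varnothing$.
- The second holds throughout. Since $Z(1)=S$, take $\mathcal T=\mathcal K$.

Each case gives (3). ∎

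## Appendix C. Distributed Linear Solver

This appendix builds a summation step, a product step, and an iterative solver. For broadcast, we set $\ell_G=1$.

All rounding is unbiased stochastic rounding to the two adjacent grid points, with fresh randomness. An integer $X$ is sent with a self-delimiting code of length at most $C\log(2+|X|)$. Since $\log(2+|X|)\le\log(2+m)+|X|/(2+m)$ for all $m\ge0$, this length has $L^2$ norm at most $C\log(2+\|X\|_{L^2})$.

We use the Marcinkiewicz–Zygmund inequality in the following form: for independent centered $X_i$ and $p\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^p}\le C_p\Big(\sum_i\|X_i\|_{L^p}^2\Big)^{1/2}.\tag{C.1}$$

### 1. Summation

Suppose agent $k$ holds a random number $\zeta_k$ and rounds it to the grid $a\mathbb Z$. The rounded values are broadcast, or added along a shortest-path tree directed toward a fixed root.

**Lemma 2 (Cost of a sum).** *Suppose $\mathbb E(\sum_{k\in\mathcal U}\zeta_k)^2\le\sum_{k\in\mathcal U}V_k$ for every $\mathcal U\subseteq\mathcal K$; under broadcast, singletons suffice. Let $V=\sum_kV_k$. The total rounding error has $L^{16}$ norm at most $Ca\sqrt K$. The number of bits has $L^2$ norm at most $C\ell_GK\log(2+V/(Ka^2))$.*

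*Proof.* The first claim follows from (C.1), conditionally on the $\zeta_k$. The integer forwarded from a subtree $\mathcal U$ has second moment at most $\sum_{k\in\mathcal U}(V_k/a^2+1)$. Each agent belongs to at most $\mathrm{diam}$ forwarded subtrees, or to one under broadcast. The second moments therefore sum to at most $\mathrm{diam}\cdot(V/a^2+K)$, without the first factor under broadcast. Apply the concavity of $y\mapsto\log(2+\sqrt y)$ to the at most $K$ messages. ∎

### 2. Multiplication by the Covariance

Fix a nonempty $\mathcal U\subseteq\mathcal K$ and scales $a_k>0$, $k\in\mathcal U$. Define
$$A=\sum_{k\in\mathcal U}a_k,\qquad|z|_a^2=\frac1A\sum_{k\in\mathcal U}\frac{\|z_k\|^2}{a_k},\qquad G^2=\frac1A\sum_{k\in\mathcal U}\frac{d_k}{a_k}.$$
We require $A\min_ka_k\ge1$, which implies $|z|_a\le\|z\|$. Vectors indexed by $\mathcal U$ are padded with zeros when necessary.

For a random vector $X$, let $[\![X]\!]=\sup_{\|e\|=1}\|e^\top X\|_{L^8}$. Minkowski's inequality, applied to the squared coordinates, gives
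$$\big\||X|_a\big\|_{L^8}\le G[\![X]\!],\qquad\|X_{\mathcal J}\|_{L^8}\le\sqrt{D_{\mathcal J}}\,[\![X]\!]\quad\text{for every }\mathcal J\subseteq\mathcal K.\tag{C.2}$$

Suppose agent $k\in\mathcal U$ holds $z_k$. A *product step at level $\sigma\le1$* uses a fresh batch $x_1,x_2,\dots$ of stored examples. Let $n_k=\lceil Aa_k/\sigma^2\rceil\le2Aa_k/\sigma^2$. For $i\le n_k$, agent $k$ rounds $z_k^\top x_{k,i}$ to $q_{k,i}\in a_k\mathbb Z$ and broadcasts it. Every agent in $\mathcal K$ then computes its own block of
$$g=\sum_ix_i\psi_i,\qquad\psi_i=\sum_{k\in\mathcal U:\ i\le n_k}\frac{q_{k,i}}{n_k}.$$
For fixed $z$, the summands of $g$ are independent and $\mathbb Eg=\Sigma z$. Each $\psi_i$ is a Gaussian linear form plus conditionally independent centered rounding errors. Hence
$$\|\psi_i\|_{L^{16}}^2\le C\sum_{k:\ i\le n_k}\frac{\|z_k\|^2+a_k^2}{n_k^2}.$$
Hölder's inequality and (C.1) now give
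$$[\![g-\Sigma z]\!]\le C\Big(\sum_k\frac{\|z_k\|^2+a_k^2}{n_k}\Big)^{1/2}\le C_0\,\sigma(1+|z|_a).\tag{C.3}$$
The number of bits has $L^2$ norm at most $C\sum_kn_k(1+\|z_k\|/a_k)$. Since $\sum_k\|z_k\|\le A|z|_a$, this is at most
$$C\ell_G\,A^2\sigma^{-2}(1+|z|_a).\tag{C.4}$$

On a graph we use only $\mathcal U=\mathcal K$ and $a_k=K^{-1/2}$. Then $A^2=K$, $|z|_a=\|z\|$, and all $n_k$ equal $n=\lceil\sigma^{-2}\rceil$. For each $i$, the root obtains $\sum_kq_{k,i}$ by Lemma 2 with $V=\kappa\|z\|^2$. It rounds this sum to an integer and sends it along a spanning tree directed away from the root. That integer, divided by $n$, serves as $\psi_i$. The extra rounding is unbiased and bounded by one, and each $i$ costs at most $C\ell_GK(1+\|z\|)$ bits in $L^2$. Thus (C.3) and (C.4) hold on a graph as well.

### 3. Iteration

Let $y$ be a possibly random vector, held blockwise by $\mathcal U$ and independent of the batches. Starting from $z_0=0$, let $g_j$ be the output of a product step on $z_j$ at level $\sigma_j$, and set
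$$z_{j+1}=z_j+\kappa^{-1}(y-g_{j,\mathcal U}).$$
Let $F=I-\Sigma_{\mathcal{UU}}/\kappa$, so that $0\preceq F\preceq(1-\kappa^{-2})I$, and let $\theta=1-1/(2\kappa^2)$. The noiseless iterates are $m_j=(I-F^j)\Sigma_{\mathcal{UU}}^{-1}y$. Put $R=1+\sup_j\||m_j|_a\|_{L^8}$.

**Lemma 3 (Accuracy and cost of the solver).** *There is a constant $c_1\in(0,1]$ such that, if $\sigma_0\le c_1\min\{1,1/G\}$ and $\theta\sigma_j\le\sigma_{j+1}\le\sigma_j$ for all $j$, then*
$$[\![z_j-m_j]\!]+[\![g_j-\Sigma z_j]\!]\le C\sigma_jR.$$
*The number of bits in step $j$ has $L^2$ norm at most $C\ell_GA^2\sigma_j^{-2}R$.*

*Proof.* We may assume $C_0\ge1$. Let $C_2=4\kappa C_0$ and $c_1=1/C_2$. Write $e_j=z_j-m_j$ and $\xi_j=g_j-\Sigma z_j$. Then $e_0=0$ and $e_{j+1}=Fe_j-\xi_{j,\mathcal U}/\kappa$.

Assume inductively that $[\![e_j]\!]\le C_2\sigma_jR$. By (C.2),
$$1+\big\||z_j|_a\big\|_{L^8}\le R+GC_2\sigma_jR\le2R.$$
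Applying (C.3) conditionally on $z_j$ gives $[\![\xi_j]\!]\le2C_0\sigma_jR$. Consequently,
$$[\![e_{j+1}]\!]\le\big((1-\kappa^{-2})C_2+2C_0/\kappa\big)\sigma_jR=\theta C_2\sigma_jR\le C_2\sigma_{j+1}R.$$
This closes the induction. The bit bound follows from (C.4). ∎

## Appendix D. Achievability

We first turn successive estimates of the Bayes score into a stopping rule. We then construct these estimates for each medium. It suffices to obtain excess error $C\varepsilon$, since $\varepsilon$ can be rescaled.

### 1. Adaptive Stopping

Let $L=w^\top h^*$, $\Lambda=1+|L|$, and $v_0=\mu^\top w\in[s^2/\kappa,\kappa s^2]$. Given $\gamma^*$, the score $L$ is $\mathcal N(\gamma^*v_0,v_0)$. Its density multiplied by $\Lambda^8$ is therefore bounded by $C$.

Gaussian regression gives $h^*=\mu L/v_0+x^\perp$, where $x^\perp$ is centered Gaussian, independent of $L$, and has covariance at most $\kappa I$. Hence
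$$[\![h^*]\!]\le C\Lambda\quad\text{conditionally on }L.\tag{D.1}$$
The posterior logit is $2L$. The excess error thus equals $\mathbb E[|\tanh L|\,\mathsf 1[\widehat\gamma\ne\operatorname{sgn}L]]$, which is at most $\mathbb E[|L|\,\mathsf 1[\widehat\gamma\ne\operatorname{sgn}L]]$.

Put $\delta=\sqrt\varepsilon$, $\delta_j=\theta^j$, and $\tau_j=\delta_j^{3/2}\delta^{-1/2}$. Let $j_0$ and $j_1$ be the first indices with $\delta_j\le\delta^{1/3}$ and $\delta_j\le\delta$, respectively.

**Lemma 4 (Stopping rule).** *Consider stages $j=0,\dots,j_1$. Stage $j$ uses $\mathsf b_j$ bits and, if $j\ge j_0$, produces an estimate $\widehat L_j$. Suppose that when all stages are run, conditionally on $L$,*
$$\|\widehat L_j-L\|_{L^8}\le C\Lambda\delta_j,\qquad\|\mathsf b_j\|_{L^2}\le C\Lambda\big(\Gamma\delta_j^{-2}+\Gamma_0\mathsf 1[j\ge j_0]\big).\tag{D.2}$$
*Stop at the first $j\ge j_0$ with $|\widehat L_j|\ge\tau_j$, or otherwise at $j_1$, and predict $\operatorname{sgn}\widehat L_j$. Then the excess error is at most $C\varepsilon$, and the expected cost is at most $C(\Gamma/\sqrt\varepsilon+\Gamma_0)$.*

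*Proof.* A wrong sign at a stop $j<j_1$ requires $|\widehat L_j-L|\ge|L|+\tau_j$. By Markov's inequality, its contribution to the excess error is at most
$$C\int_{\mathbb R}\frac{|y|\,\delta_j^8}{(|y|+\tau_j)^8}\,dy\le C\delta_j^8\tau_j^{-6}=C\,\frac{\delta^3}{\delta_j}.$$
These terms form a geometric series with sum at most $C\delta^2$. A wrong sign at $j_1$ requires $|\widehat L_{j_1}-L|\ge|L|$. It contributes at most $C\int|y|\min\{1,(\delta/y)^8\}\,dy\le C\delta^2$.

Stages $0,\dots,j_0$ cost at most $C(\Gamma\delta^{-2/3}+\Gamma_0)$ in expectation. For $j_0\le j<j_1$, stage $j+1$ is run only if $|\widehat L_j|<\tau_j$. If $|L|\ge2\tau_j$, this requires $|\widehat L_j-L|\ge|L|/2$. Since $\delta_j\le\tau_j$, the conditional probability of running the stage is at most $\min\{1,(C\Lambda\tau_j/|L|)^8\}$.

Apply Cauchy–Schwarz conditionally on $L$, and then integrate over $L$. The expected cost of stage $j+1$ is at most $C\tau_j(\Gamma\delta_j^{-2}+\Gamma_0)$. The result follows from
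$$\sum_{j<j_1}\tau_j\delta_j^{-2}=\delta^{-1/2}\sum_{j<j_1}\delta_j^{-1/2}\le\frac C\delta,\qquad\sum_{j\ge j_0}\tau_j\le C.\qquad∎$$

In the protocols below, $\widehat L_j$ is a sum of local terms computed by Lemma 2 with $a=\delta/\sqrt K$ and, conditionally on $L$, with $V\le C\Lambda^2$. The rounding error is then at most $C\delta\le C\delta_j$ in $L^8$. Announcing the verdict takes $O(K)$ further bits. These costs satisfy (D.2) with $\Gamma_0=\ell_GK\log(1/\varepsilon)$.

### 2. Proof of Theorem 1(b)

Run the solver with $\mathcal U=\mathcal K$, $y=\mu$, $a_k=K^{-1/2}$, and $\sigma_j=c_1\delta_j/\sqrt D$. Here $A^2=K$, $G^2=D$, and $R\le C$. Lemma 3 and (C.2) give
$$\|z_j-w\|_{L^8}\le\|F^jw\|+C\sqrt D\,\sigma_j\le C\delta_j.$$
Step $j$ costs at most $C\ell_GKD\delta_j^{-2}$ bits in $L^2$. All steps together use $\sum_{j\le j_1}\lceil\sigma_j^{-2}\rceil\le CD/\varepsilon$ examples.

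Use the local terms $\zeta_k=z_{j,k}^\top h_k^*$. Since $z_j$ is independent of $h^*$, (D.1) bounds the error of their sum by $C\Lambda\delta_j$ in conditional $L^8$. It also shows that Lemma 2 applies with $V_k=C\Lambda^2\mathbb E\|z_{j,k}\|^2$.

If the solver runs at test time, Lemma 4 with $\Gamma=\ell_GKD$ gives the second pair. For the first pair, compute $z_{j_1}$ during training, at expected cost at most $C\ell_GKD/\varepsilon$. Then use $z_{j_1}$ at every stage of Lemma 4, with $\Gamma=0$. ∎

### 3. Proof of Theorem 2(b)

If $KD_{\mathcal J}<S^2/4$, Cauchy–Schwarz gives $S_{\mathcal J}<S/2$, and hence $S<2S_{\mathcal T}$. Replacing $\mathcal T$ by $\mathcal K$ then removes the training cost and increases the claimed test cost by at most a factor four. We may therefore assume that $\mathcal J=\varnothing$ or $S^2\le4KD_{\mathcal J}$.

*Training.* If $\mathcal J=\varnothing$, nothing is sent. Otherwise, run the solver with $\mathcal U=\mathcal K$, $y=\mu$, and
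$$a_k=\frac1{\sqrt K}+\frac{\sqrt{Kd_k}}S,\qquad\sigma_j=c_1\min\Big\{\frac{\sqrt K}S,\ \frac{\delta\,\theta^{\,j-j_1}}{\sqrt{D_{\mathcal J}}}\Big\}.$$
Here $A=2\sqrt K$, $G^2\le S^2/(2K)$, and $R\le C$, so Lemma 3 applies. Set $\widehat w=z_{j_1}$. By (C.2),
$$\|\widehat w_{\mathcal J}-w_{\mathcal J}\|_{L^8}\le\|F^{j_1}w\|+C\sqrt{D_{\mathcal J}}\,\sigma_{j_1}\le C\delta.\tag{D.3}$$
Since $j_1\le C\log(1/\varepsilon)$, the expected training cost is at most
$$C\sum_{j<j_1}\frac K{\sigma_j^2}\le C\Big(j_1S^2+\frac{KD_{\mathcal J}}\varepsilon\Big)\le C\,\frac{KD_{\mathcal J}}\varepsilon.$$

*Prediction.* Using stored examples not used in training, run the solver again with
$$\mathcal U=\mathcal T,\qquad y=h^*_{\mathcal T},\qquad a_k=\sqrt{d_k},\qquad\sigma_j=c_1\delta_j.$$
From now on, $z_j$, $g_j$, and $\xi_j=g_j-\Sigma z_j$ refer to this run. If $\mathcal T=\varnothing$, they are all zero and the run is omitted.

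Here $A=S_{\mathcal T}$ and $G=1$. Conditionally on $L$, (C.2) and (D.1) give $R\le C\Lambda$. With $z^\star$ from (4), we have $m_j-z^\star=-F^jz^\star$. Lemma 3 therefore yields
$$[\![z_j-z^\star]\!]+[\![\xi_j]\!]\le C\Lambda\delta_j,\qquad[\![z_j]\!]+[\![h^*-g_j]\!]\le C\Lambda.\tag{D.4}$$
Step $j$ costs at most $C\Lambda S_{\mathcal T}^2\delta_j^{-2}$ bits in conditional $L^2$.

The agents in $\mathcal J$ obtain their blocks of $g_j$ by listening. Use the local terms
$$\zeta_k=\mu_k^\top z_{j,k}\quad(k\in\mathcal T),\qquad\zeta_k=\widehat w_k^\top(h_k^*-g_{j,k})\quad(k\in\mathcal J).$$
By (4),
$$\sum_k\zeta_k-L=(\mu_{\mathcal T}-\Sigma_{\mathcal{TJ}}w_{\mathcal J})^\top(z_j-z^\star)-w_{\mathcal J}^\top\xi_{j,\mathcal J}+(\widehat w_{\mathcal J}-w_{\mathcal J})^\top(h^*-g_j)_{\mathcal J}.$$
The first two terms have conditional $L^8$ norm at most $C\Lambda\delta_j$ by (D.4). The vector $\widehat w$ is independent of $(h^*,g_j)$, so (D.3) and (D.4) bound the third by $C\Lambda\delta$. The same bounds give
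$$\sum_k\mathbb E[\zeta_k^2\mid L]\le C\Lambda^2\big(\|\mu\|^2+\mathbb E\|\widehat w_{\mathcal J}\|^2\big)\le C\Lambda^2.$$
Thus (D.2) holds with $\Gamma=S_{\mathcal T}^2$ and $\Gamma_0=K\log(1/\varepsilon)$. Lemma 4 completes the proof. ∎
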